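\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Limits of Propositional Reasoning in Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric network promises general reasoning: any variables of a knowledge base can be clamped, and Gibbs sampling infers the others. Many encodings of logic into energy functions have been designed for this purpose, with Horn clauses as the favourable case. We determine for which kinds of knowledge base some encoding makes this inference fast from every starting state. For 2-CNF, and for single-antecedent rules with integrity constraints, a restricted Boltzmann machine with $n$ visible and at most $n$ hidden units answers every consistent query in polynomial time. With two antecedents, no encoding works. We give a Horn program of linear size on which every Boltzmann machine, whatever its size, depth and weights, has a query and a starting state from which it does essentially no better than a coin on a set of entailed literals for $e^{\Omega(n)}$ steps. The bound is unconditional, and it also holds for XOR constraints. Together these results classify all finite Boolean constraint languages. They also separate symmetric from asymmetric networks exponentially, since one unit with one-way connections allows Horn reasoning in a linear number of steps.
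\end{abstract}

\section{Introduction}

Neural-symbolic systems store logical knowledge in a network and use the dynamics of the network to reason. A feed-forward network fixes in advance which variables are premises and which are conclusions. A symmetric network does not: the known variables are clamped and the others are sampled from a distribution defined by one energy function \cite{ahs,pinkas}. The same weights are thus meant to answer every query.

Tran \cite{tran} made this programme concrete for restricted Boltzmann machines (RBMs). He showed that every weighted knowledge base is represented by an RBM, that a Horn clause needs only as many hidden units as it has antecedents, and that Gibbs sampling under clamping is a search for an assignment of maximum satisfiability. These results do not say how long the search takes. If it is slow for one encoding, one may hope to repair it by tuning the confidence values, by adding hidden units or layers, or by learning a better energy. For Horn programs, which symbolic methods solve in linear time \cite{dg}, computational complexity gives no reason to doubt this.

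In this paper we show that no such repair exists, and we find the exact border between the languages that admit one and those that do not. Our main result, Theorem~\ref{thm:dichotomy}, says that every finite set of Boolean constraint types falls into one of two cases.
\begin{itemize}
\item The constraints are all 2-CNF, or are all made of facts, single-antecedent rules and negative clauses, or are all of the dual form. Then a small RBM answers every consistent query in polynomial time from every starting state.
\item Otherwise, for every $\gamma>0$, there are knowledge bases of size $m$ on which \emph{every} Boltzmann machine fails. For some consistent query, some starting state and some set of entailed literals, with high probability none of the first $e^{\Omega(m)}$ samples satisfies a fraction $\frac12+\gamma$ of these literals.
\end{itemize}
Horn clauses and XOR, the two running examples of \cite{tran}, both belong to the second case.

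No single query can prove such a bound, because a network could store its answer. The obstruction is that all queries share one distribution. Answering one family of queries quickly forces this distribution to favour certain non-models, and answering another family forces the opposite preference. As with mixing times, our lower bounds concern the worst starting state at a fixed temperature. They do not cover uniformly random restarts or annealing schedules. The bad start can nevertheless be as natural as the previous answer with one fact changed (Example~\ref{ex:and}).

Section~2 reviews earlier work. Section~3 defines reasoning by sampling and proves an inequality that removes the hidden units from the analysis. Section~4 treats Horn clauses, Section~5 treats XOR and completes the classification, and Section~6 concludes.

\section{Background and Related Work}

A Boltzmann machine (BM) has finitely many units $s_u\in\{0,1\}$, an energy
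\[
E(s)=-\sum_{u<v}w_{uv}s_us_v-\sum_u b_us_u ,
\]
and the distribution $\pi(s)\propto e^{-E(s)}$. The temperature is absorbed into the weights. Units $u,v$ are connected if $w_{uv}\neq0$. The units that stand for propositional variables are visible and the rest are hidden. In an RBM every connection joins a visible unit to a hidden one.

Penalty logic \cite{pinkas} and the construction of \cite{tran} place the models of a knowledge base at the minima of $E$. The latter was developed into Logical Boltzmann Machines \cite{lbm,tmg}, whose sampling is evaluated experimentally from random starts. Related encodings have been used for MaxSAT \cite{rbmsat} and for invertible logic in stochastic hardware \cite{camsari}, where recent work learns the energy so as to improve its behaviour at finite temperature \cite{feng}.

The known negative results are of three kinds. Some show that particular networks or activation rules are slow or unreliable \cite{hl,pd}, which leaves open the choice of a better network. Some concern networks of polynomial size and rest on complexity assumptions \cite{bg,ls}. Others bound the size needed to represent a function \cite{martens,rdc}. We know of no earlier lower bound on inference time that holds for all networks of all sizes on a knowledge base that is itself easy. In the positive direction, symmetric networks can simulate convergent asymmetric ones from a prescribed initial state \cite{orponen}. Also, a random walk that repairs violated clauses solves 2-SAT from any start \cite{papa}, but it is not a Gibbs sampler.

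Our classification follows the pattern of Schaefer's theorem \cite{schaefer}, with a different border. The same border separates the satisfiability problems with constants that lie in NL from those that are hard for $\oplus$L or P \cite{abisv}. A dichotomy for the connectivity of solution sets is given in \cite{gkmp}. That is a different question, since a sampler may pass through non-models.

\section{Theoretical Study}

\subsection{Queries and Sampling}

Let $S\subseteq\{0,1\}^n$ be the set of models of a knowledge base. A \emph{query} clamps some variables, and we identify it with the subcube $C$ of assignments that agree with it. The query is \emph{consistent} if $C\cap S\ne\emptyset$. A literal is \emph{entailed} if it is true throughout $C\cap S$.

\begin{definition}
A \emph{Gibbs sampler} for a BM specifies, for each query $C$, a sequence $I_1,I_2,\dots$ of sets of unclamped units, such that no two units in the same set are connected. The sequence may be random, but it is chosen in advance and independently of the initial state. Step $t$ redraws the units of $I_t$ from their conditional distribution given all other units. We write $X_t$ for the visible state after $t$ steps. A run \emph{started at} $v\in C$ has $X_0=v$ and hidden units drawn from $\pi(\cdot\mid v)$.
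\end{definition}

This includes single-unit updates in a fixed or random order. It also includes the usual \emph{sweep} of an RBM, which redraws the hidden layer and then the unclamped visible units. There the initial hidden state is irrelevant.

\begin{definition}\label{def:hard}
Fix $0<\gamma\le\frac1{10}$. An assignment \emph{passes} a set $\Lambda$ of literals if it satisfies at least $(\frac12+\gamma)|\Lambda|$ of them. The set $S$ is \emph{$(\gamma,\eta)$-hard} if for every BM, every Gibbs sampler and every $T\ge1$ there are a consistent query $C$, a non-empty set $\Lambda$ of entailed literals and a start $v\in C$ such that
\begin{equation}\label{eq:hard}
\Pr[\text{one of }X_0,\dots,X_T\text{ passes }\Lambda]\le\eta T .
\end{equation}
A knowledge base is $(\gamma,\eta)$-hard if its set of models is.
\end{definition}

The BM here is arbitrary and need not represent $S$ in any sense. Suppose that $\eta=e^{-cn}$, and take $T=\lfloor e^{cn/2}\rfloor$. Then, with probability at least $1-e^{-cn/2}$, the run visits no model in $T$ steps. At each time $t\le T$, some entailed literal is true with probability at most $\frac12+\gamma+e^{-cn/2}$. In particular, if a machine gives every entailed literal conditional probability at least $0.9$ under every consistent query, then its mixing time is exponential under some query. The constant $\frac12$ cannot be lowered, as the machine with zero weights and biases shows.

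\subsection{Removing the Hidden Units}

Let $\mu$ be the marginal of $\pi$ on the visible units. It is strictly positive. Write $x\sim y$ if $x$ and $y$ differ in exactly one variable. For $B\subseteq C$, let $\partial B$ be the set of $y\in C\setminus B$ that have a neighbour in $B$. The next lemma combines the standard bottleneck argument for hitting times (see \cite{jerrum}) with the Efron--Stein inequality. The latter says that a function $f$ of independent variables satisfies $\Var f\le\sum_i\mathbb E\Var_if$, where $\Var_i$ is the variance over the $i$th variable alone \cite[Theorem 3.1]{blm}.

\begin{lemma}\label{lem:escape}
Let $C$ be a query and $B\subseteq C$. Let $e(v)$ be the probability that a run started at $v\in B$ leaves $B$ within $T$ steps. Then
\[
\sum_{v\in B}\mu(v)e(v)\;\le\;T\!\!\sum_{\substack{x\in B,\ y\in C\setminus B\\ x\sim y}}\!\!\min\{\mu(x),\mu(y)\}\;\le\;nT\mu(\partial B).
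\]
\end{lemma}

\begin{proof}
We may condition on the sequence $(I_t)$. Start the sampler from $\pi(\cdot\mid C)$, which every step preserves. Fix $t$ and condition on the units outside $I_t$. The units of $I_t$ are then independent, because they are not connected. Hence $X_{t-1}$ and $X_t$ are independent samples from one product distribution $\nu$ supported in $C$, and the average of $\nu$ over the conditioning is $\mu(\cdot\mid C)$. The Efron--Stein inequality for the indicator of $B$ gives
\[
\nu(B)(1-\nu(B))\le\sum\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}\le\sum\min\{\nu(x),\nu(y)\},
\]
where the sums run over the pairs in the statement and $0/0=0$. The average of a minimum is at most the minimum of the averages, so
\begin{equation}\label{eq:flux}
\Pr[X_{t-1}\in B,\ X_t\notin B]\le\frac1{\mu(C)}\sum\min\{\mu(x),\mu(y)\}.
\end{equation}
The probability of starting in $B$ and leaving it within $T$ steps is $\sum_{v\in B}\mu(v)e(v)/\mu(C)$. A union bound over $t$ gives the first inequality. The second holds because each $y$ has $n$ neighbours.
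\end{proof}

Inequality \eqref{eq:flux} is immediate for any step that preserves $\pi(\cdot\mid C)$ and changes at most one visible variable. Our lower bounds therefore also hold for single-flip Gibbs or Metropolis sampling from higher-order or neural energy functions.

We shall use the lemma in the following form. Given a BM, a sampler and $T$, let $p$ be the minimum of the probability in \eqref{eq:hard} over all admissible $C$, $\Lambda$ and $v$. To prove hardness we must show $p\le\eta T$, so we may assume $p>0$. Put $R=nT/p\ge1$. Then, for every consistent $C$ and every non-empty set $\Lambda$ of entailed literals,
\begin{equation}\label{eq:key}
\mu(B)\le R\,\mu(\partial B),\qquad\text{where }B=\{x\in C: x\text{ does not pass }\Lambda\}.
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that $S$ is obtained from $S'$ by fixing some variables to constants, existentially quantifying others, and negating some of the rest. If $S$ is $(\gamma,\eta)$-hard, then so is $S'$.
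\end{lemma}

\begin{proof}
The substitution $s_u\mapsto1-s_u$ turns a BM into a BM with the same connections, which deals with negation. Now take a BM and a sampler for $S'$. Clamp the fixed variables, absorb them into the biases, and declare the quantified variables hidden. This gives a BM and a sampler for $S$, and hence $C,\Lambda,v$ satisfying \eqref{eq:hard}. Together with the constants, $C$ is a consistent query for $S'$ that entails $\Lambda$. The run started at $v$ is a mixture of runs started at extensions of $v$ to the variables of $S'$. One of these extensions satisfies \eqref{eq:hard}.
\end{proof}

\begin{example}\label{ex:and}
AND gates with a common output. Consider the formulas $z\leftrightarrow(x_j\wedge y_j)$ for $j=1,\dots,k$, which form a Horn program on $n=2k+1$ variables. Its models are the all-true assignment $\one$ and the assignments in which $z$ is false and no pair is entirely true. Suppose that a network holds a model and receives a consistent query that contradicts this model in exactly one variable. The run starts at the old model with that variable flipped. Let $q$ be the least probability, over all such situations, of visiting a model within $T$ steps. We claim that every BM has
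\[
q\le 2nT\,2^{-k/2}.
\]

Let $\mathcal U$ consist of the $2^k$ models with exactly one true variable in each pair. For $u\in\mathcal U$, let $N(u)$ be the set of assignments obtained from $u$ by making one more variable true, and let $N=\bigcup_uN(u)$. Let $A$ be the set of neighbours of $\one$. Each query below has a single model, and we apply the first inequality of Lemma~\ref{lem:escape} with $B$ equal to the rest of the subcube.

Every member of $N$ is a start for one of the $k+1$ queries $z=1$ and $x_j=y_j=1$, whose only model is $\one$. Hence
\[
q\,\mu(N)\le(k+1)T\mu(A).
\]
Next choose $v\in A$ with $\mu(v)\ge\mu(A)/n$, and let $i$ be its false variable. At least $2^{k-1}$ members $u$ of $\mathcal U$ make $i$ false. For each of them, clamp $i$ to false and the true variables of $u$ to true. This query contradicts $\one$ only at $i$, and its only model is $u$. So $q\,\mu(v)\le T\mu(N(u))$. An assignment lies in at most two of the sets $N(u)$, and summing over $u$ gives
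\[
2^{k-1}q\,\mu(A)/n\le2T\mu(N).
\]
Multiplying the two inequalities proves the claim.
\end{example}

\section{Logical Implication and Horn Clauses}

\subsection{Rules with Two Antecedents}

Example~\ref{ex:and} shows that a model cannot always be found quickly. With larger blocks in place of pairs, even a small advantage over guessing is out of reach.

\begin{theorem}\label{thm:horn}
Let $0<\gamma\le\frac1{10}$, $b=\lceil1/\gamma\rceil$ and $k\ge1$. The Horn program
\[
z\leftarrow x_{j,s}\wedge x_{j,s'},\qquad x_{j,s}\leftarrow z\qquad(1\le j\le k,\ \ 1\le s,s'\le b,\ \ s\ne s')
\]
on $n=bk+1$ variables is $(\gamma,\,n^3e^{-\gamma^2k})$-hard.
\end{theorem}

\begin{proof}
Call $x_{j,1},\dots,x_{j,b}$ the $j$th block, and let $a_j(x)$ be the fraction of this block that is true in an assignment $x$. The models are $\one$ and the assignments with $z$ false and at most one true variable in each block. Let $F$ be the set of non-models, and let
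\[
D=\Big\{x\in F:\ \sum_ja_j(x)\ge(\tfrac12+\gamma)k\Big\}.
\]
The set $D$ is non-empty, so $\mu(D)>0$. Take $p$ and $R$ as in \eqref{eq:key}.

\emph{Forward queries.} Consider the queries that clamp to true either $z$ or two variables of one block. There are fewer than $n^2$ of them, and their subcubes cover $F$. Each has $\one$ as its only model, so it entails the set $\Lambda$ of all $bk$ literals $x_{j,s}$. A member of $\partial B$ passes $\Lambda$ and has fewer than $(\frac12+\gamma)bk+1<bk$ true block variables. It is therefore not $\one$, and so it lies in $D$. Every member of $F\setminus D$ lies in the set $B$ of one of these queries. By \eqref{eq:key},
\begin{equation}\label{eq:forward}
\mu(F)\le n^2R\,\mu(D).
\end{equation}

\emph{Backward queries.} A \emph{seed} is a set $P$ of block variables with at most one from each block. Let $J(P)$ be the set of blocks that it meets, and define
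\[
F_P=\{x\in F: x\text{ is true on }P\},\qquad
F_P^-=\Big\{x\in F_P:\sum_{j\in J(P)}a_j(x)\le\tfrac12|P|\Big\}.
\]
We claim that
\begin{equation}\label{eq:backward}
\mu(F_P)\le2nR\,\mu(F_P^-).
\end{equation}
This is trivial if $P$ is empty. Otherwise, for each variable $i\notin P$ (possibly $z$), let $C_i$ clamp $P$ to true and $i$ to false. This query is consistent, since the assignment that is true exactly on $P$ is a model. It excludes $\one$, so it entails the negations of the other $(b-1)|P|$ variables in the blocks $J(P)$. Let $\Lambda$ consist of these negations, and let $B$ be as in \eqref{eq:key}.

If $x\in C_i$ passes $\Lambda$, then its number of true variables in the blocks $J(P)$ is at most
\[
|P|+(\tfrac12-\gamma)(b-1)|P|\le\tfrac12b|P|,
\]
because $(b-1)\gamma\ge\frac12$. So every non-model in $C_i\setminus B$ lies in $F_P^-$. A member of $B$ violates more than $(\frac12-\gamma)(b-1)>1$ literals of $\Lambda$, so a member of $\partial B$ violates at least one and is a non-model. Thus $\partial B\subseteq F_P^-$, and \eqref{eq:key} gives
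\[
\mu(F\cap C_i)\le\mu(B)+\mu(F_P^-)\le2R\,\mu(F_P^-).
\]
Every member of $F_P$ has a false variable and so lies in some $C_i$. Summing over $i$ proves \eqref{eq:backward}.

\emph{Averaging over seeds.} For $\theta>0$, multiply \eqref{eq:backward} by $(\theta/b)^{|P|}$ and sum over all seeds. An assignment $x$ is true on exactly $\prod_{j\in J}ba_j(x)$ seeds with $J(P)=J$. The coefficient of $\mu(x)$ on the left is therefore
\[
\prod_j(1+\theta a_j(x))\ge(1+\theta)^{\sum_ja_j(x)},
\]
where we used $(1+\theta)^a\le1+\theta a$ for $0\le a\le1$. On the right, only sets $J$ with $\sum_{j\in J}a_j(x)\le|J|/2$ contribute. For these, $\prod_{j\in J}a_j(x)\le2^{-|J|}$ by the inequality of arithmetic and geometric means. So the coefficient of $\mu(x)$ on the right is at most $2nR(1+\theta/2)^k$. Keeping only $x\in D$ on the left and using \eqref{eq:forward},
\[
(1+\theta)^{(1/2+\gamma)k}\mu(D)\le2nR(1+\theta/2)^k\mu(F)\le2n^3R^2(1+\theta/2)^k\mu(D).
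\]
Put $\alpha=\frac12+\gamma$ and choose $1+\theta=\alpha/(1-\alpha)$. By Pinsker's inequality,
\[
\frac{(1+\theta)^\alpha}{1+\theta/2}=2\alpha^\alpha(1-\alpha)^{1-\alpha}\ge e^{2\gamma^2}.
\]
Hence $2n^3R^2\ge e^{2\gamma^2k}$, and $p=nT/R\le n^3e^{-\gamma^2k}T$.
\end{proof}

\subsection{Rules with One Antecedent}

Call a knowledge base \emph{simple} if, after negating some variables, it consists of facts $x$, rules $y\leftarrow x$, and negative clauses $\neg x_1\vee\dots\vee\neg x_r$ of any length. The rules may form cycles. Every satisfiable 2-CNF is simple: negate variables so that the all-false assignment is a model, and then every clause contains a negative literal.

\begin{theorem}\label{thm:easy}
For every simple knowledge base on $n$ variables and every $0<\delta\le\frac12$, there is an RBM with at most $n$ hidden units, and with weights and biases of size $O(\log(n/\delta))$, that has the following property. For every consistent query and every start, the visible state after any number $t\ge T$ of sweeps is a model with probability at least $1-\delta$, where $T=O(n^3\delta^{-2}\log(n/\delta))$.
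\end{theorem}

The network lets each variable drift towards true, and freezes a group of variables as soon as it can safely be false. The frozen assignments are autarkies in the sense of \cite{ms}. The analysis of cycles uses the classical relation between the Ising chain and the voter model \cite{liggett}.

\begin{proof}
We may assume that no variable needs to be negated. Draw an arc from $x$ to $y$ for each rule $y\leftarrow x$. Given a consistent query $C$, let $U$ be the set of variables reachable from a fact or from a variable clamped to true. Every model in $C$ is true on $U$. It follows that the assignment which is true exactly on $U$ lies in $C$ and satisfies the negative clauses. It also satisfies the facts and rules. We show that the sampler finds this model.

\emph{The network.} Put
\[
\lambda=\frac{\delta}{8n},\qquad J=\frac12\ln\frac1\lambda,\qquad m=\Big\lceil\log_2\frac{4n}\lambda\Big\rceil,\qquad T=\Big\lceil\frac{64n^2m}{\lambda\delta}\Big\rceil,\qquad M=\max\Big\{8J,\ 2\ln\frac{8nT}\delta\Big\}.
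\]
For each strongly connected component $K$, with $L$ variables, form a path with sites $0,\dots,2L-1$. The odd sites are the variables of $K$, site $0$ is the constant $1$, and the other $L-1$ sites are new hidden units. Writing $\sigma_i=2s_i-1$, add the energy $-J\sum_{i=1}^{2L-1}\sigma_{i-1}\sigma_i$. The term with $i=1$ is a visible bias.

Let $\An(K)\supseteq K$ be the set of variables from which $K$ is reachable. If $K$ is not reachable from a fact, add a hidden unit $g_K$, its \emph{latch}, with energy
\[
-Mg_K\Big(\frac12-\sum_{x\in\An(K)}x\Big).
\]
This is Tran's unit for the conjunction $\bigwedge_{x\in\An(K)}\neg x$, with confidence value $M$. The result is an RBM with at most $n$ hidden units.

\emph{One path in isolation.} In the Boltzmann distribution of an unclamped path, the products $\sigma_{i-1}\sigma_i$ are independent, and each equals $-1$ with probability $\lambda/(1+\lambda)$. So $K$ is entirely true with probability at least $1-2L\lambda$. It is entirely false with probability at least $\lambda(1+\lambda)^{-(2L-1)}\ge\lambda/2$. Clamping that agrees with either event can only increase its probability.

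The update of an inner site can be realised as follows: with probability $\tanh2J$ copy a uniformly chosen neighbour, and otherwise toss a fair coin. The last site does the same with $\tanh J$ and its only neighbour. Trace the value of a variable backwards in time. The trace is a simple random walk, reflected at site $2L-1$, that makes two moves per sweep. It stops at a coin toss, a clamped site or site $0$. Its expected length is at most $(2L-1)^2$ moves from any site. It therefore survives $4L^2$ sweeps with probability at most $\frac12$, and $4L^2m$ sweeps with probability at most $2^{-m}$. If all $L$ traces stop, the visible state does not depend on the start. So after $4L^2m$ or more sweeps its law is within total variation distance $L2^{-m}\le\lambda/4$ of equilibrium. At such a time, from any start:
\begin{itemize}
\item[(a)] if no variable of $K$ is clamped to true, $K$ is entirely false with probability at least $\lambda/4$;
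\item[(b)] if no variable of $K$ is clamped to false, $K$ is entirely true with probability at least $1-3L\lambda$.
\end{itemize}

\emph{An ideal process.} Suppose that each latch turns on exactly when $\An(K)$ is entirely false, and that a variable connected to a latch that is on is set to false. All other units follow their paths. Call $K$ \emph{latched} if it has a latch and $\An(K)$ is entirely false. A latched component stays latched. Moreover, all its ancestors are latched. Hence each component evolves as an isolated path until it is itself latched.

A component inside $U$ is never latched, since either it has no latch or one of the variables in $\An(K)$ is clamped to true. None of its variables is clamped to false. By (b), all of $U$ is true after $T$ sweeps, except with probability $3n\lambda=3\delta/8$.

Now list the components outside $U$ in topological order. Each has a latch and no variable clamped to true, and its ancestors also lie outside $U$. Once the earlier components are latched, $K$ becomes latched as soon as it is entirely false. By (a), this takes at most $16L^2m/\lambda$ sweeps in expectation. The expected total is at most $16n^2m/\lambda$. By Markov's inequality, all these components are latched after $T$ sweeps, except with probability $\delta/4$.

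\emph{The real process.} The input to a latch is $M/2$ if $\An(K)$ is entirely false, and at most $-M/2$ otherwise. The input to a variable connected to a latch that is on is at most $4J-M\le-M/2$. Each of these units departs from the ideal rule with probability at most $e^{-M/2}$, and all other updates agree with the ideal ones. The two processes can therefore be coupled to agree for $T$ sweeps, except with probability $2nTe^{-M/2}\le\delta/4$. The three errors sum to less than $\delta$. For $t>T$, apply the argument to the last $T$ sweeps.
\end{proof}

Unlike the encoding of \cite{tran}, this network does not give all models the same energy: it prefers the least model that agrees with the query. Evaluating the knowledge base on the sample decides, with one-sided error $\delta$, whether a query is consistent. This also decides whether a clause is entailed.

\subsection{Comparison to Asymmetric Networks}

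Theorem~\ref{thm:horn} depends on the symmetry of the weights. To show this, we use the familiar implementation of forward chaining with one hidden unit per rule \cite{hk}.

\begin{proposition}\label{prop:reset}
Let a Horn knowledge base have $n$ variables and $m$ rules, counting facts as rules with empty body, and let $0<\delta\le\frac12$. There is a network consisting of an RBM with $m$ hidden units and one further hidden unit, which has outgoing but no incoming connections, with the following property. For every consistent query and every start, the visible state after any $t\ge T=\lceil(3n/\delta)\ln(3/\delta)\rceil$ sweeps is a model with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
We may assume that no rule has its head in its body. Let rule $r$ have head $y_r$ and body $P_r$, and take
\[
E=M\sum_ix_i-M\sum_rh_r\Big(1+2y_r-4\sum_{x\in P_r}(1-x)\Big).
\]
The further unit fires independently in each sweep with probability $\delta/(3n)$, and it sends the weight $-4mM$ to every variable. Every other unit always has an input of absolute value at least $M$. For large $M$, all these units follow the sign of their input throughout the last $T$ sweeps, except with probability $\delta/3$. Assume that they do.

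Then $h_r=1$ exactly when the body of $r$ is true. If the further unit fires, all unclamped variables become false. Otherwise an unclamped variable becomes true exactly when it occurs in a rule whose body is true. After a firing, the network therefore performs forward chaining from the variables clamped to true. Within $n$ sweeps it reaches the least model that agrees with the query, and it stays there until the next firing. Finally, the probability of no firing in the last $T$ sweeps is at most $\delta/3$, and so is the probability of a firing in the last $n$ sweeps.
\end{proof}

The one-way unit acts as a reset, and an external reset would serve equally well. Theorem~\ref{thm:horn} shows that no number of symmetrically connected units can take its place. This gives a theoretical counterpart to the observation in \cite{camsari} that large invertible adders became accurate once the connections between their modules were made directed.

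\section{XOR and General Knowledge Bases}

\subsection{XOR Constraints}

Here the hard knowledge bases describe error-correcting codes. We use Gallager's theorem \cite{gallager}: there is a $\rho>0$ such that, for infinitely many $N$, some binary linear code of length $N$ and minimum distance at least $\rho N$ is defined by $N/2$ parity checks on six bits each.

\begin{lemma}\label{lem:code}
Let $0<\gamma\le\frac1{10}$. Let $S\subseteq\{0,1\}^n$ be a linear code of dimension $k\ge5$ and minimum distance at least $(\frac12-\gamma^2)n$, with no coordinate identically zero. Then $S$ is $(\gamma,\ n^2\gamma^{-2}0.9^{k-4})$-hard.
\end{lemma}

\begin{proof}
Choose a random set $A$ of $k$ coordinates, one at a time. Each is uniform in the support of the subcode that vanishes on the earlier ones. Every choice lowers the dimension of this subcode by one. So for each word $x$ there is exactly one codeword $c(x,A)$ that agrees with $x$ on $A$.

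The first choice is uniform over all coordinates, so $A$ misses a fixed non-empty set with probability at most $1-1/n$. In a subcode of dimension $m$, each coordinate of the support equals $1$ in $2^{m-1}$ of the $2^m-1$ non-zero words. For $m\ge5$ the support thus has size at least $2(1-2^{-m})\cdot0.49n\ge0.9n$. Hence $A$ misses a fixed set of size at least $n/5$ with probability at most $0.9^{k-4}$.

Put $r=\lfloor(\frac12-\gamma)n\rfloor$, so that $r\ge n/5$. We recall the Johnson bound. Suppose that $\ell$ codewords lie within distance $r$ of a word $x$, and write words as $\pm1$ vectors. Each of these codewords has inner product at least $2\gamma n$ with $x$, and at most $2\gamma^2n$ with each of the others. The Cauchy--Schwarz inequality for their sum gives $4\gamma^2\ell^2\le\ell+2\gamma^2\ell^2$, that is, $\ell\le1/(2\gamma^2)$. At most one of them is at distance less than $n/5$ from $x$.

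Let $B_A$ be the set of words $x$ at distance more than $r$ from $c(x,A)$, and $D_A$ the set of those at distance exactly $r$. Neither contains a codeword. For a given codeword $c$, we have $c(x,A)=c$ exactly when $A$ misses the coordinates on which $x$ and $c$ differ. With $\beta=0.9^{k-4}/(2\gamma^2)$, every $x\notin S$ therefore satisfies
\[
\Pr[x\in D_A]\le\beta,\qquad\Pr[x\in B_A]\ge\frac1n-\beta .
\]

The $2^k$ queries that clamp exactly $A$ partition the cube. Each has one model and entails all $n$ of its literals. Summing \eqref{eq:key} over these queries gives $\mu(B_A)\le R\,\mu(D_A)$. Average over $A$ and divide by the total mass of the non-codewords. This gives $1/n-\beta\le R\beta$. Since $R\ge1$, we obtain $R\ge1/(2n\beta)$, and so $p=nT/R\le2n^2\beta T$.
\end{proof}

\begin{theorem}\label{thm:xor}
For every $0<\gamma\le\frac1{10}$ there are infinitely many $N$ for which some knowledge base of $O(N)$ formulas of the form $(x\oplus y)\leftrightarrow z$ is $(\gamma,e^{-\Omega(N)})$-hard. The constants depend only on $\gamma$.
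\end{theorem}

\begin{proof}
We amplify the distance of Gallager's code in a standard way. Let $\varepsilon=\gamma^2$, and choose an integer $d$ with $(1-\rho)^d\le\varepsilon$. Define $n=\lceil2N/\varepsilon^2\rceil$ new variables independently, as follows. Sample $d$ positions of the code uniformly with replacement, keep each with probability $\frac12$, and take the parity of the bits kept. On a fixed non-zero codeword, each new variable equals $1$ with probability at least $(1-\varepsilon)/2$. By Hoeffding's inequality, fewer than $(\frac12-\varepsilon)n$ of them equal $1$ with probability at most $e^{-\varepsilon^2n/2}\le e^{-N}$. There are fewer than $2^N$ non-zero codewords, so some choice avoids this event for all of them.

Discard the new variables that are identically zero. The remaining ones form a code of dimension at least $N/2$ to which Lemma~\ref{lem:code} applies. The old and new variables together are defined by $O(N)$ parity equations of bounded length. Each can be written with boundedly many ternary XOR formulas and auxiliary variables. Lemma~\ref{lem:reduce} completes the proof.
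\end{proof}

\subsection{The Dichotomy}

Let $\Gamma$ be a finite set of Boolean relations. A \emph{$\Gamma$-knowledge base} is a conjunction of constraints, each of which applies a relation of $\Gamma$ to a tuple of variables. Consider three conditions.
\begin{itemize}
\item[(i)] Every relation of $\Gamma$ is a conjunction of clauses with at most two literals.
\item[(ii)] Every relation of $\Gamma$ is a conjunction of facts, rules $y\leftarrow x$ and negative clauses.
\item[(iii)] Every relation of $\Gamma$ is a conjunction of negated facts, rules $y\leftarrow x$ and positive clauses.
\end{itemize}

\begin{theorem}\label{thm:dichotomy}
If $\Gamma$ satisfies (i), (ii) or (iii), then every satisfiable $\Gamma$-knowledge base has an RBM with the properties stated in Theorem~\ref{thm:easy}. Otherwise, for every $0<\gamma\le\frac1{10}$ there is a $c>0$ such that, for infinitely many $m$, some $\Gamma$-knowledge base with at most $m$ variables and $m$ constraints is $(\gamma,e^{-cm})$-hard.
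\end{theorem}

We use three published facts. A \emph{polymorphism} of $\Gamma$ is a Boolean function that, applied coordinatewise, preserves every relation of $\Gamma$. The polymorphisms form a \emph{clone}, that is, a set of functions that contains the projections and is closed under composition.
\begin{itemize}
\item[(F1)] A non-empty relation preserved by all polymorphisms of $\Gamma$ is definable from $\Gamma$ and equality by conjunction and existential quantification \cite{geiger,bkkr}.
\item[(F2)] Conditions (i), (ii) and (iii) hold exactly when, respectively, the ternary majority function, $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$ is a polymorphism of $\Gamma$ \cite{schaefer,ckz}.
\item[(F3)] Suppose that all members of a clone satisfy $f(x,\dots,x)=x$. Then the clone contains one of the three functions in (F2), or it lies in the clone generated by one of $x\wedge y$, $x\vee y$ and $x\oplus y\oplus z$ \cite{post}.
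\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Under (i), (ii) or (iii), every satisfiable $\Gamma$-knowledge base is equivalent to a simple one, and Theorem~\ref{thm:easy} applies.

Otherwise let $\Gamma'$ be $\Gamma$ together with the unary relations $\{0\}$ and $\{1\}$. Its polymorphisms satisfy $f(x,\dots,x)=x$. By (F2) and (F3), they all lie in the clone generated by one of $x\wedge y$, $x\vee y$ and $x\oplus y\oplus z$. By (F1), $\Gamma'$ then defines, respectively, the two relations $z\leftarrow x\wedge y$ and $y\leftarrow x$, or their duals, or the relation $(x\oplus y)\leftrightarrow z$.

None of these relations has a constant coordinate or two coordinates that are always equal. Equalities in their definitions can therefore be removed by identifying variables, and the constants apply only to quantified variables. Substitute the definitions, with fresh quantified variables each time, into the program of Theorem~\ref{thm:horn}, its dual, or the knowledge base of Theorem~\ref{thm:xor}. Replace all variables constrained to be $0$ by one new variable, and all those constrained to be $1$ by another. Then drop the constant constraints and the quantifiers.

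The result is a $\Gamma$-knowledge base that is larger only by a constant factor. Fixing the two new variables and quantifying the auxiliary ones recovers the hard set of models, up to negation. By Lemma~\ref{lem:reduce}, the new knowledge base is hard with the same parameters.
\end{proof}

\section{Conclusion}

We have classified the Boolean constraint languages in which a Boltzmann machine can answer all consistent queries by sampling from any state. For 2-CNF and for single-antecedent rules, an RBM with at most $n$ hidden units suffices. Beyond these languages and their duals, no network of any size achieves a constant advantage over guessing in subexponential time. A compact energy representation, such as the one Tran gave for Horn clauses, therefore does not yield efficient general reasoning, and further training cannot make it do so.

A system that is to reason with Horn clauses must leave the setting studied here. It may control the initial state or use directed connections, as in Proposition~\ref{prop:reset}. It may also vary its parameters in time, keep premises and conclusions in separate units, or decode its answers from the samples by a further procedure. We leave open whether RBMs of polynomial size can reason efficiently with all Horn programs from a uniformly random start.

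\end{document}
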